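# Subgradient descent in one dimension: a short proof of the final iterate bound

Claude

*Autonomous unpublished manuscript*

## Abstract

For a convex Lipschitz function on a bounded set, subgradient descent with step sizes $1/\sqrt t$ can have final iterate error of order $\log(T)/\sqrt T$. Sales proved that in dimension $d=1$ the error is $O(1/\sqrt T)$.

This text proves that theorem by adding up the lengths of the last steps of the run. The proof needs no induction, case analysis or auxiliary lemma, and it does not use the classical bound on the best iterate. On a set of diameter 1 it gives the bound $1/\sqrt{T-1}$, which is attained for every $T\ge 2$.

## 1 Introduction: Convex optimization on an interval

### 1.1 Convex functions

The problem is to minimize a convex, 1-Lipschitz function $f$ over a bounded convex set $\mathcal S\subset\mathbb R$, that is, over a bounded interval.

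**Definition 1.1 (Convex and Lipschitz functions).** A function $f:\mathcal S\to\mathbb R$ is **convex** if its graph lies on or below each of its chords. It is **1-Lipschitz** if $|f(x)-f(y)|\le|x-y|$ for all $x,y\in\mathcal S$.

We take $\mathcal S$ to be closed, so that projections onto $\mathcal S$ and a minimizer $x^*$ exist. This loses nothing: $f$ extends continuously to the closure, and any well-defined run of the algorithm below is also a run on the closure.

### 1.2 Subgradients

**Definition 1.2 (Subgradient).** A number $g$ is a **subgradient** of $f$ at $x\in\mathcal S$, written $g\in\partial f(x)$, if

$$f(y)\ge f(x)+g\,(y-x)\qquad\text{for all }y\in\mathcal S. \tag{1}$$

## 2 Subgradient descent

### 2.1 Definition of the algorithm

**Algorithm 1.** Start at any $x_1\in\mathcal S$. For $t=1,2,\dots$, choose any $g_t\in\partial f(x_t)$ with $|g_t|\le1$, and set

$$x_{t+1}=\Pi_{\mathcal S}(x_t-\eta_tg_t),\qquad \eta_t=\frac1{\sqrt t}.$$

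Here $\Pi_{\mathcal S}$ fixes the points of $\mathcal S$ and sends every other point to the nearer endpoint. It can only shorten a step, so $|x_{t+1}-x_t|\le\eta_t$.

The condition $|g_t|\le 1$ is automatic in the interior of $\mathcal S$. At the endpoints it is the usual convention, and Sales [1] uses it too. Without it, a run on $f(x)=|x|$ could jump between the ends of $[-\frac12,\frac12]$ forever.

### 2.2 Convergence results

**Definition 2.1.** The **final iterate error** at time $T$ is $f(x_T)-f(x^*)$.

Shamir and Zhang [2] bounded this error by $O(\log(T)/\sqrt T)$ in every dimension. Harvey, Liaw, Plan and Randhawa [3] gave a matching lower bound in dimension $T$. Liu and Lu [4] gave the lower bound $\Omega(\log(d)/\sqrt T)$ in dimension $d\le T$.

We know of two earlier ways to remove the logarithm for deterministic subgradient descent when $d=1$.

- **Induction on the error.** Sales [1] proves the bound $\sqrt{2/T}$ for Algorithm 1 on a set of diameter 1. The inductive step splits into six cases and uses four auxiliary claims. In the main case, the decrease of $f$ in one step is compared with the decrease of the target bound.

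- **Comparison with the best iterate.** Koren and Segal [5] observed the rate $O(1/\sqrt T)$ for a constant step size. Beretta, Cesari, Colomboni and Paudice [6], whose account of [5] we follow, extended it to every fixed dimension. One first bounds the error of the best iterate by telescoping squared distances to $x^*$. One then proves that the final iterate is not much worse than the best. To adapt this to $\eta_t=1/\sqrt t$, one also restricts both estimates to a window such as $[T/2,T]$.

The authors of [6] also report a follow-up work that builds on their geometric argument to treat decreasing step sizes in fixed dimension (their reference [Dew26], which we have not consulted).

### 2.3 Goals of this work

Our goal is to prove the theorem of [1] with neither a one-step estimate for the decrease of $f$ nor a bound on the best iterate.

The idea, for diameter 1, is as follows. After its last overshoot, the run moves monotonically toward $x^*$, and every slope it meets is at least the *final* error. The distance it covers is therefore at least the final error times the sum of the step sizes. That distance is also at most the overshoot, and comparing the two bounds the error.

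The basic ingredients are known. That an overshoot is at most one step long, and that a large error forces a large slope, are both used in [1, Cases 3.2 and 3.1b]. Liu and Lu use the second fact to bound the time needed to reach a set of good points [4, Lemmas 4.7 and 4.9]. Splitting a run at a last visit appears in [4, Section 4.3] and [6, Section 4.1]. Our contribution is to split at a threshold that shrinks with the step size, and to bound the later slopes by the final error itself. The theorem then follows from a single sum.

## 3 Upper bound for the final iterate error when $d=1$

The case $D=1$ of the following statement is Theorem 3.1 of [1], with a sharper bound. We keep the diameter as a parameter because rescaling $\mathcal S$ would also rescale the step sizes.

**Theorem 3.1.** *Let $\mathcal S\subset\mathbb R$ be a closed interval of length at most $D$, where $D\ge1$. Let $f:\mathcal S\to\mathbb R$ be convex and 1-Lipschitz. Then every run of Algorithm 1 satisfies*

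$$f(x_{n+1})-f(x^*)\le\frac{D^2}{\sqrt n}\qquad\text{for all }n\ge1.$$

*Proof.* Translate and reflect so that $x^*=0$, $f(0)=0$ and $x_{n+1}\ge0$. Put $\varepsilon=f(x_{n+1})$. Let $s$ be the largest index in $\{1,\dots,n\}$ with $x_{s+1}\le D\eta_s$. It exists because $x_2\le D$.

For $s<t\le n$ we have $x_{t+1}>\eta_t\ge|x_{t+1}-x_t|$, so $x_t>0$. Then (1) with $y=0$ gives $g_t\ge f(x_t)/x_t\ge0$. So step $t$ moves weakly to the left, and it is not shortened by the projection, since it ends to the right of $0\in\mathcal S$.

Thus $x_{s+1}\ge\dots\ge x_{n+1}\ge 0$. A convex function is nondecreasing to the right of a minimizer, so $g_t\ge f(x_t)/x_t\ge\varepsilon/D$ for $s<t\le n$. Also $x_{n+1}\ge\varepsilon\ge\varepsilon/D$, because $f$ is 1-Lipschitz. Adding up these steps, and using $\eta_t\ge1/\sqrt n$, we get

$$\frac{D}{\sqrt s}\;\ge\;x_{s+1}\;=\;x_{n+1}+\sum_{t=s+1}^{n}\eta_tg_t\;\ge\;\frac{\varepsilon}{D}\left(1+\frac{n-s}{\sqrt n}\right).$$

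Multiply by $D\sqrt s$. Since $\sqrt s\ge s/\sqrt n$ and $\sqrt s\ge1$,

$$D^2\;\ge\;\varepsilon\left(\frac{s}{\sqrt n}+\frac{n-s}{\sqrt n}\right)=\varepsilon\sqrt n.\qquad\square$$

**Corollary 3.1.1.** *For every $T\ge1$, the final iterate error is at most $D^2\sqrt{2/T}$.*

*Proof.* For $T\ge2$, take $n=T-1\ge T/2$. For $T=1$, the error is at most $|x_1-x^*|\le D$. $\square$

For $D=1$ this recovers the constant $\sqrt2$ obtained in the proof in [1].

**Remark 3.2 (The bound is attained for $D=1$).** Take $f(x)=|x|$ on $\mathcal S=[0,1]$ and $x_1=0$. Both $0$ and $-1$ are subgradients at $0$, so we may choose $g_1=\dots=g_{n-1}=0$ and $g_n=-1$. Then $f(x_{n+1})-f(x^*)=1/\sqrt n$. The worst-case final iterate error on sets of diameter 1 is therefore exactly $1/\sqrt{T-1}$ for every $T\ge2$.

**Remark 3.3 (Other scales).** Suppose that $f$ is $L$-Lipschitz, $|g_t|\le L$, $\eta_t=\gamma/\sqrt t$, and $\mathcal S$ has length $\Delta$. The points $x_t/(\gamma L)$ form a run of Algorithm 1 for the 1-Lipschitz function $u\mapsto f(\gamma Lu)/(\gamma L^2)$. Theorem 3.1 with $D=\max\{1,\Delta/(\gamma L)\}$ gives

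$$f(x_{n+1})-f(x^*)\le\frac{\max\{\gamma L^2,\ \Delta^2/\gamma\}}{\sqrt n}.$$

For $\gamma=\Delta/L$, the right side is $L\Delta/\sqrt n$.

## 4 Future directions

The proof relies on the last steps all pointing the same way, so that their lengths add. Noise destroys this property. Indeed, Beretta, Cesari and Colomboni [7] show that with stochastic subgradients and step sizes $\gamma/\sqrt t$, the logarithm returns even on the real line.

The property also fails for $d\ge2$, where the iterates can zigzag. It would be interesting to find an equally direct proof of the fixed-dimension bounds of [6], and to determine the exact worst-case error of Algorithm 1 in the plane.

## References

[1] E. Sales, "Restricted-dimension subgradient descent: asymptotic bounds on error," University of British Columbia, April 2020.

[2] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *International Conference on Machine Learning*, PMLR vol. 28, pp. 71–79, 2013.

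[3] N. J. A. Harvey, C. Liaw, Y. Plan, and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," in *Conference on Learning Theory*, PMLR vol. 99, 2019. arXiv:1812.05217.

[4] D. Liu and Z. Lu, "The convergence rate of SGD's final iterate: Analysis on dimension dependence," arXiv:2106.14588, 2021.

[5] T. Koren and S. Segal, "Open problem: Tight convergence of SGD in constant dimension," in *Conference on Learning Theory*, PMLR vol. 125, pp. 3847–3851, 2020.

[6] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[7] G. Beretta, T. Cesari, and R. Colomboni, "The last iterate of the projected stochastic subgradient method pays a logarithm, even in dimension one," arXiv:2610.30143, 2026.
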